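\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Finite-time rank recovery]{A Short Proof of Finite-Time Rank Recovery from Pairwise Comparisons by Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we revisit KaczRank, a randomized Kaczmarz method that ranks $n$ items from a stream of pairwise comparisons. The main theorem of Jarman, Kassab, Needell and Sietsema says that, from any initial iterate, the method finds the true ranking almost surely and within $n^{\mathcal{O}(n^2)}$ iterations in expectation. We give a short proof consisting of one deterministic count and linearity of expectation. The proof lowers the bound to $n^6/4$, and it bounds the total number of wrongly ranked iterates as well as the time of the first correct one. The original theorem is worded as hitting the closed feasible region with slack $\varepsilon$. We show that this wording is false for every $n \geq 3$, and that every margin smaller than $\varepsilon$ is attained.
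\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
We consider the task of ordering $n$ items when comparisons of two items arrive one at a time and at random. Jarman, Kassab, Needell and Sietsema \cite{JKNS} proposed a low-memory method for this task, called KaczRank. It stores one score per item. If the winner of the current comparison does not lead the loser by a fixed slack $\varepsilon > 0$, the two scores are moved by equal and opposite amounts until it does.

Their main theorem \cite[Theorem 3.6]{JKNS} concerns the number $\tau$ of iterations needed to recover the ranking. With $N = \binom{n}{2}$, it asserts that for every initial iterate
\begin{equation}\label{eq:original}
\mathbb{P}(\tau < \infty) = 1 \qquad \text{and} \qquad \mathbb{E}(\tau) \leq \frac{(N+1)n^N(n-1)^N}{2^N} = (N+1)N^N .
\end{equation}
The proof in \cite{JKNS}, which is the only earlier one we know of, has three parts. It constructs a schedule of $N$ projections that sorts any vector. It then derives a tail bound by conditioning on successive blocks of time, each of which may happen to follow the schedule. Lastly, it sums the tail bound.

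\subsection{Contribution and Organization}
\label{sec:contribution}
We replace these three parts by one observation: no pair can be sampled more than $(n-1)^2$ times while it is a widest misordered pair. Whenever the ranking is wrong, such a pair is sampled with probability at least $1/N$, and the theorem follows by taking one expectation. No sorting schedule, blocking or tail estimate is needed. The resulting bound is polynomial in $n$, a behavior that was observed experimentally in \cite[Figure 4]{JKNS} but not proved there.

Section~\ref{sec:background} sets up the problem, explains a necessary correction to the definition of $\tau$, and reviews earlier work. Section~\ref{sec:main} contains the whole proof, which uses no outside result. Section~\ref{sec:slack} justifies the correction and determines what is true of the feasible region; the proof does not depend on it.

\section{Problem Formulation and Background}
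\label{sec:background}
Let $n \geq 2$, and label the items $1, \dots, n$ from worst to best. A \emph{pair} always means $(i,j)$ with $i < j$. Let $Q$ be the $N \times n$ matrix with one row $e_i - e_j$ for each pair, and write $u_+ = \max(u,0)$. Two sets of score vectors must be distinguished:
\[
C = \{x : Qx < 0\} = \{x : x_1 < \dots < x_n\}, \qquad S = \{x : Qx \leq -\varepsilon\} \subset C .
\]
The set $C$ consists of the vectors that give the true ranking without ties, and $S$ is the feasible region of the system with slack.

In \cite{JKNS}, $\tau$ is defined as the hitting time of $S$. The argument there, however, tracks only the order of the coordinates, and the proof of \cite[Lemma 3.4]{JKNS} treats recovery of the ranking and membership in $S$ as the same event. They are different events, and for the hitting time of $S$ both claims in \eqref{eq:original} fail for every $n \geq 3$ (Proposition~\ref{prop:counter}). We therefore take $\tau$ to be the hitting time of $C$. This is also the quantity with which the theorem is compared in the experiments of \cite{JKNS}. Nothing else is changed: $n$, $\varepsilon$ and the initial iterate are arbitrary, and the bound depends on $n$ alone.

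\subsection{Background and Related Work}
\label{sec:relatedwork}
KaczRank is the relaxation method of Agmon \cite{Agmon}, randomized as in Leventhal and Lewis \cite{LL}, applied to $Qx \leq -\varepsilon$. It is a standard idea to bound the number of substantial corrections deterministically and then wait for them to occur. Such counts appear in the perceptron mistake bound \cite{Novikoff} and in the analysis of randomized feasibility methods \cite{Polyak,RZ}. These counts grow with the initial distance to the feasible region, so they do not give \eqref{eq:original}. Counting only the widest misordered pairs is what removes this dependence.

\subsection{Randomized Sorting}
If a misordered pair is swapped instead of projected, one obtains a well-studied sorting process. It can be analyzed by counting inversions \cite[Theorem 2.12]{Kotzing}, or by counting the entries on the wrong side of a threshold \cite[Section 4]{OT}. Neither count is monotone under KaczRank, since a projection can create inversions. Our potential is a real-valued relative of the second count, with a staircase in place of the threshold. Its monotonicity is an instance of the transfer principle from majorization \cite{HLP}, and we verify it directly.

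\section{KaczRank: Method and Theoretical Guarantees}
\label{sec:main}
Starting from $x^0 \in \mathbb{R}^n$, KaczRank samples pairs independently and uniformly. The \emph{step} on $(i,j)$ projects the current iterate orthogonally onto $\{x : x_i - x_j \leq -\varepsilon\}$. Multiplying all iterates by $2/\varepsilon$ does not affect their rankings, so we assume from now on that $\varepsilon = 2$. The step is then
\begin{equation}\label{eq:step}
x_i \leftarrow x_i - \delta, \qquad x_j \leftarrow x_j + \delta, \qquad \text{where } \delta = \Bigl(1 + \frac{x_i - x_j}{2}\Bigr)_+ .
\end{equation}
If $\delta > 0$, it leaves $x_j = x_i + 2$. It commutes with adding a constant to all scores.

We call $(i,j)$ an \emph{inversion} of $x$ if $x_i \geq x_j$, and a \emph{widest inversion} if no inversion has a larger value of $j - i$. Every $x \notin C$ has a widest inversion. Our only lemma involves no randomness.

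\begin{lemma}\label{lem:count}
For any $x^0$ and any sequence of steps, each pair is used at most $(n-1)^2$ times while it is a widest inversion of the current iterate.
\end{lemma}

\begin{proof}
Consider the first such step on $(i,j)$, and translate the whole trajectory so that $x_i + x_j = 0$ at that step. Wider pairs are not inversions, so just before the step
\begin{equation}\label{eq:split}
x_h < x_j \leq 0 \leq x_i < x_k \qquad \text{for all } h < i \text{ and } k > j .
\end{equation}
The step leaves $x_i = -1$ and $x_j = 1$. Extend these values outward to a staircase,
\[
(s_i, s_{i-1}, \dots, s_1) = (-1,-3,-5,\dots), \qquad (s_j, s_{j+1}, \dots, s_n) = (1,3,5,\dots),
\]
and define
\[
F(x) = \sum_{h \leq i} (x_h - s_h)_+ + \sum_{k \geq j} (s_k - x_k)_+ .
\]
Just after the step, terms $i$ and $j$ vanish. There are at most $n-2$ other terms, and by \eqref{eq:split} those in each sum are bounded by $3, 5, 7, \dots$ in turn. Hence at that time
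\[
F \leq 3 + 5 + \dots + (2n-3) = (n-1)^2 - 1 .
\]

No step increases $F$. Indeed, suppose that a step moves $\delta > 0$ from $x_a$ to $x_b$, where $a < b$. In the first sum only term $b$ can rise, by at most $\delta$, and only if $b \leq i$ and $x_b > s_b$ after the step. In that case $x_a = x_b - 2 > s_b - 2 \geq s_a$ after the step, so term $a$ has fallen by $\delta$. The second sum is symmetric, with the roles of $a$ and $b$ exchanged.

Finally, suppose that $(i,j)$ is used again while it is an inversion. By \eqref{eq:step}, $\delta \geq 1$ and $(x_i - s_i) + (s_j - x_j) = 2\delta$ before the step. One of these two terms is thus at least $\delta$, and $F$ falls by at least $\delta$. As $F \geq 0$, this happens at most $(n-1)^2 - 1$ times.
\end{proof}

The main theorem is the expectation of this count.

\begin{theorem}\label{thm:main}
Let $(x^t)_{t \geq 0}$ be the iterates of KaczRank, for any $\varepsilon > 0$ and any $x^0 \in \mathbb{R}^n$. Let $\tau = \inf\{t \geq 0 : x^t \in C\}$, and let $B$ be the number of $t \geq 0$ with $x^t \notin C$. Then
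\begin{enumerate}
\item $\mathbb{P}(\tau < \infty) = \mathbb{P}(B < \infty) = 1$, and
\item $\mathbb{E}(\tau) \leq \mathbb{E}(B) \leq N^2 (n-1)^2 \leq (N+1)N^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_t$ be the event that the pair sampled at step $t+1$ is a widest inversion of $x^t$. That pair is uniform and independent of $x^t$, so $\mathbb{P}(A_t) \geq \mathbb{P}(x^t \notin C)/N$. By Lemma~\ref{lem:count}, at most $N(n-1)^2$ of the events $A_t$ occur. Therefore
\[
\mathbb{E}(B) = \sum_{t \geq 0} \mathbb{P}(x^t \notin C) \leq N \sum_{t \geq 0} \mathbb{P}(A_t) \leq N^2(n-1)^2 .
\]
Both parts follow, since $\tau \leq B$ and $N^2(n-1)^2 \leq N^4 \leq N^{N+1}$ (either $N = 1$ or $N \geq 3$).
\end{proof}

The finiteness of $B$ means that the ranking is correct from some time onward. This does not follow from one visit to $C$, because the iterates can leave $C$: the step on $(1,2)$ sends $(0, 1, \frac54)$ to $(-\frac12, \frac32, \frac54)$.

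\section{The Feasible Region and the Role of \texorpdfstring{$\varepsilon$}{epsilon}}
\label{sec:slack}
This section returns to the set $S$, still with $\varepsilon = 2$. We first show that $S$ cannot replace $C$ in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $n \geq 3$ and $x^0 = (1, 2, 4, 6, \dots, 2n-2)$. No finite sequence of steps takes $x^0$ into $S$.
\end{proposition}

\begin{proof}
Put $p_k = 2 - (x_{k+1} - x_k)$ for $1 \leq k < n$, so that $S = \{x : p \leq 0\}$. We claim that $p \geq 0$ and $0 < \sum_k p_k \leq 1$ at all times. Initially $p = (1,0,\dots,0)$. While the claim holds, $x_j - x_i \geq 3$ whenever $j - i \geq 2$, so steps on such pairs do nothing. The step on $(k,k+1)$ adds $p_k/2$ to each of $p_{k-1}$ and $p_{k+1}$ that exists, and then sets $p_k$ to zero. At least one of these neighbors exists because $n \geq 3$, so the claim is preserved.
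\end{proof}

Only the exact margin $\varepsilon$ is out of reach. The proof in Section~\ref{sec:main} gives every smaller one.

\begin{proposition}\label{prop:margin}
For any $x^0$ and $0 \leq \theta < 1$, the expected number of $t$ for which $Qx^t < -\theta\varepsilon$ fails is at most $N^2(n-1)^2/(1-\theta)$.
\end{proposition}

\begin{proof}
Redefine an inversion by $x_j - x_i \leq 2\theta$. In Lemma~\ref{lem:count}, \eqref{eq:split} becomes $x_h < x_j - 2\theta \leq 0 \leq x_i + 2\theta < x_k$, and a step on an inversion has $\delta \geq 1 - \theta$. The rest is unchanged, so the count per pair is at most $1 + ((n-1)^2 - 1)/(1-\theta) \leq (n-1)^2/(1-\theta)$. Now take expectations as in Theorem~\ref{thm:main}.
\end{proof}

For completeness, we address the other convergence result in \cite[Section 3]{JKNS}. Corollary 3.0.1 there states that the squared Euclidean distance $d(x^t,S)^2$ contracts in expectation by the factor $1 - n/(2N)$. For $n \geq 3$ this factor is too small. Only one pair moves the vector $x^0$ of Proposition~\ref{prop:counter}, so $\mathbb{E}[d(x^1,S)^2] \geq (1 - 1/N)\,d(x^0,S)^2$. The argument of Leventhal and Lewis \cite{LL} gives a valid factor once $n$, the algebraic connectivity of the complete graph, is replaced by that of the path. The latter is $\lambda = 2 - 2\cos(\pi/n)$ \cite{Fiedler}, so that $\lambda \norm{w}^2 \leq \sum_k (w_{k+1} - w_k)^2$ for every $w \in \mathbb{R}^n$ whose entries sum to zero.

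\begin{proposition}\label{prop:rate}
For any $x^0$, we have $\mathbb{E}[d(x^t,S)^2] \leq \bigl(1 - \frac{\lambda}{2N}\bigr)^t d(x^0,S)^2$.
\end{proposition}

\begin{proof}
Given $x$, define $p$ as above, and choose $w$ with sum zero and $w_{k+1} - w_k = (p_k)_+$. Then $x + w \in S$, so $\lambda\, d(x,S)^2 \leq \sum_k (p_k)_+^2$. A step $x \mapsto x'$ projects onto a half-space containing $S$, and hence $d(x',S)^2 \leq d(x,S)^2 - \norm{x' - x}^2$. For the pair $(k,k+1)$ we have $\norm{x' - x}^2 = (p_k)_+^2/2$. Average over the $N$ pairs and iterate.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Counting the steps on widest inversions proves finite-time rank recovery for KaczRank. It shows that fewer than $n^6/4$ iterates are wrongly ranked in expectation, whatever the initial iterate and the slack. We have not tried to optimize the exponent. The argument needs the comparisons to be consistent, since a reversed comparison can increase $F$, and so it does not extend to the noisy model of \cite[Section 4]{JKNS}.

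\end{document}
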